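\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Un}{\mathrm U}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Lower Bound for Coherent Classical Shadows
of Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
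\maketitle

\begin{abstract}
A coherent classical shadows protocol jointly measures \(T\) copies of a
\(d\)-dimensional state of rank at most \(r\). It is then shown \(M\)
observables, of operator norm at most one and centered squared Frobenius norm
at most \(F\), and must estimate all of them to accuracy \(\eps\) with
probability \(1-\delta\). Svetlichnyy proved that, with
\(\ell=\max\{\log(2M),\log(1/\delta)\}\),
\[
T=\Omega\!\left(\min\left\{\frac{\sqrt{rF\ell}}{\eps},
\frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}+\frac{\ell}{\eps^2}\right)
\]
whenever \(\log(2M)\lesssim d\min\{r,F\}\). We give a short proof of this
theorem in its full parameter range.

We draw the observable first and tilt a random low-rank state toward it. The
tilt is chosen so that both the planted expectation value and the averaged
\(T\)-copy state have closed forms. The theorem then reduces to one hypothesis
test and two Fisher information calculations. Beyond textbook facts, we use
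only the logarithmic Sobolev inequality for Haar measure on the unitary group
and the concentration bound that follows from it.
\end{abstract}

\tableofcontents

\section{Introduction}

A classical shadow is a measurement record from which one can predict
expectation values of observables that are named only after the quantum state
is gone~\cite{HKP}. The most permissive version of the problem allows one joint
measurement on all copies of the state, so a lower bound for this version
applies to every other measurement model.

Grier, Pashayan, and Schaeffer~\cite{GPS} determined the cost of one observable
on a pure state up to a logarithmic factor. Svetlichnyy~\cite{Sve} removed that
factor and extended the lower bound to states of rank at most \(r\), to many
observables, and to high confidence:
\[
T=\Omega\!\left(\min\left\{\frac{\sqrt{rF\ell}}{\eps},
\frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}+\frac{\ell}{\eps^2}\right).
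\]
As in~\cite{Sve}, we call the minimum the \emph{geometric term} and
\(\ell/\eps^2\) the \emph{precision term}.

The proof in~\cite{Sve} draws the state first and then produces a correlated
observable with a noise kernel on the Grassmannian. Its analysis uses Cartan
harmonics, forward and reverse hypercontractivity, and Schur--Weyl and
Littlewood--Richardson decompositions. Showing that the planted signal is
visible requires a new logarithmic Sobolev inequality for the relative
eigenbasis of two correlated Gaussian matrices. The precision term relies on
the optimal tomography lower bound of~\cite{SSW}.

The proof below needs none of these ingredients. It rests on three changes.
\begin{enumerate}[label=(\roman*)]
\item We draw a random reflection \(A\) first. We then apply the filter
\((I+\eta A)^{1/2}\) to a random low-rank state, and weight each state by the
\(T\)th power of its normalizing factor. The weight cancels the normalization
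in the \(T\)-copy average, which becomes a fixed operator times
\((I+\eta A)^{\otimes T}\). This is easy to differentiate.
\item We test whether the measurement outcome is independent of \(A\), instead
of asking for a hidden sign. The test needs the planted signal only with
probability \(1/2\), which follows from symmetry. It also yields the dependence
on \(M\) and on \(\delta\) together.
\item The same test, applied to a second family of states, gives the term
\(\log(2M)/\eps^2\) without passing through tomography.
\end{enumerate}

Sections~\ref{sec:notation} and~\ref{sec:setup} fix notation and state the
theorem, and Section~\ref{sec:related} identifies the ideas taken from earlier
work. Section~\ref{sec:strategy} derives the theorem from four propositions.
After a brief discussion, these are proved in
Sections~\ref{sec:information}--\ref{sec:precision}.

\section{Notation}\label{sec:notation}

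Logarithms are natural, \([M]=\{1,\ldots,M\}\), and \(\preceq\) is the positive
semidefinite order. Operators on a subspace of \(\C^d\) are extended by zero.

Let \(f:\Un(n)\to\R\) be smooth. For a skew-Hermitian matrix \(X\), put
\(\partial_Xf(U)=\frac{\mathrm d}{\mathrm dt}f(e^{tX}U)|_{t=0}\). If \((X_a)\)
is a Frobenius-orthonormal basis of the real space of skew-Hermitian matrices,
then
\[
\|\nabla f\|^2:=\sum_a(\partial_{X_a}f)^2=\max_{\|X\|_F=1}(\partial_Xf)^2 .
\]
Expectations over \(\Un(n)\) are taken with respect to Haar measure, and
\(\Ent(g)=\E[g\log g]-\E g\,\log\E g\). We quote the following standard result.

\begin{theorem}[{Meckes and Meckes~\cite[Theorem~15 and Corollary~17]{MM}}]
\label{thm:haar}
Let \(n\ge1\). Every smooth \(f:\Un(n)\to\R\) satisfies
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le\frac{12}{n}\,\E\|\nabla f\|^2 .
\end{equation}
If \(f\) is \(L\)-Lipschitz in Frobenius distance, then for \(t>0\),
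\begin{equation}\label{eq:conc}
\Pr[f\ge\E f+t]\le\exp\!\left(-\frac{nt^2}{12L^2}\right).
\end{equation}
\end{theorem}

For an operator \(H\) on \(\C^n\), define
\[
N(H):=\sum_{t=1}^T I^{\otimes(t-1)}\otimes H\otimes I^{\otimes(T-t)},
\qquad\text{so that}\qquad e^{N(H)}=(e^H)^{\otimes T}.
\]
For a state \(\omega\) on \((\C^n)^{\otimes T}\), let \(\Gamma(\omega)\) be the
sum of its \(T\) one-copy marginals. It is positive semidefinite with trace
\(T\), and
\begin{equation}\label{eq:gamma}
\Tr(\omega N(H))=\Tr(\Gamma(\omega)H),
\qquad
\|\Gamma(\omega)\|_F^2\le T\,\|\Gamma(\omega)\|_{\op}.
\end{equation}

\section{Setup and main result}\label{sec:setup}

Let \(\Obs_d(F)\) be the set of Hermitian \(d\times d\) matrices \(O\) with
\(\|O\|_{\op}\le1\) and \(\|O-\frac{\Tr O}{d}I\|_F^2\le F\).

\begin{definition}[Coherent classical shadows]\label{def:protocol}
A \(T\)-copy protocol consists of a POVM \(\{E_z\}\) on \((\C^d)^{\otimes T}\)
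and a possibly randomized estimator. The estimator maps an outcome \(z\) and a
list \(O_1,\ldots,O_M\in\Obs_d(F)\) to real numbers
\(\widehat o_1,\ldots,\widehat o_M\). The protocol is \emph{successful} if
\[
\Pr\Bigl[\,|\widehat o_i-\Tr(O_i\rho)|\le\eps\text{ for all }i\in[M]\,\Bigr]
\ge1-\delta
\]
for each fixed list and each state \(\rho\) of rank at most \(r\), where \(z\)
is obtained by measuring \(\rho^{\otimes T}\).
\end{definition}

Any randomness used to choose the measurement is recorded in \(z\). We write
sums over \(z\) for readability. A POVM \(E(\cdot)\) on a general outcome space
has a density \(E_z\) with respect to the finite measure \(\Tr E(\cdot)\), and
the proof is unchanged when the sums are read as integrals against that measure.

Throughout, \(\ell:=\max\{\log(2M),\log(1/\delta)\}\). The following is the main
theorem of~\cite{Sve}, with explicit values for the two constants in its
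hypotheses.

\begin{theorem}[Main lower bound]\label{thm:main}
There is a universal constant \(c>0\) with the following property. Suppose that
\(d\ge2\), \(1\le r\le d\), \(1\le F\le d\), \(M\ge1\), \(0<\delta\le1/3\),
\(0<\eps\le1/12\), and
\begin{equation}\label{eq:moderate}
\log(2M)\le\frac{d\min\{r,F\}}{432}.
\end{equation}
Then every successful \(T\)-copy protocol has
\begin{equation}\label{eq:main}
T\ge c\left[\min\left\{\frac{\sqrt{rF\ell}}{\eps},
\frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}+\frac{\ell}{\eps^2}\right].
\end{equation}
\end{theorem}

Condition~\eqref{eq:moderate} is not needed when \(M=1\).
Appendix~\ref{app:large} treats lists that violate it.

\paragraph{Comparison with upper bounds.}
The upper bound recorded in~\cite[Section~3]{Sve} comes from work of Pelecanos,
Spilecki, Tang, and Wright, including~\cite{PSW}. It has the form
\eqref{eq:main} with \(F^{2/3}\ell\) in place of \((F\ell)^{2/3}\). The theorem
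is therefore tight when \(\ell=O(1)\), and also when
\(r\lesssim(F\ell/\eps^2)^{1/3}\).

\section{Related work}\label{sec:related}

\paragraph{Classical shadows.}
The closest work is~\cite{Sve}, which contains the only other proof of
Theorem~\ref{thm:main} that we know. We keep several of its ideas: balanced
reflections as observables, random flat low-rank states as a starting point, a
planted observable hidden among Haar decoys, and the final choice of an
effective rank. Our information bound has the same order,
\(\eps^2(RT+T^2/R)/F\) at rank \(R\), as the one obtained there. We use none of
its lemmas. The two-state argument for \(\log(1/\delta)/\eps^2\) is standard
and is also used in~\cite{GPS,Sve}.

\paragraph{Fisher information in tomography.}
Aras, Lee, Pananjady, and Courtade~\cite{ALPC} showed that a logarithmic Sobolev
inequality for the prior bounds mutual information by Fisher information.
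Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR} applied this to tomography with
limited entanglement. For tensor powers of a full-rank state, they express the
score of an outcome through the matrix \(\Gamma\), which is the unfolded matrix
of Chen, Li, and Liu~\cite{CLL}. They trace the two-copy case of that formula to
Zhu and Hayashi~\cite{ZH}. We follow~\cite{KLMR} in both steps. Our tilt is what
makes the score formula available for a mixture of tensor powers of low-rank
states.

The papers~\cite{CLL,KLMR} bound \(\Gamma\) by Schur--Weyl duality. Nayak and
Zhou~\cite{NZ} control the operators \(N(vv^\dagger)\) without representation
theory, by comparing them with sums of projectors onto symmetric subspaces.
Lemma~\ref{lem:occupation} is a generating-function form of their comparison.

\paragraph{Hard ensembles.}
For rank one and \(T=1\), our tilted distribution is the Scrooge ensemble of
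Jozsa, Robb, and Wootters~\cite{JRW}. The states used for the precision term are
small rotations of a fixed support, a familiar construction in
tomography~\cite{HHJWY,NZ}. Their Fisher information is bounded by the
pure-state case of the Braunstein--Caves inequality~\cite{BC}, whose proof we
include.

\section{Proof Strategy and Main Reductions}\label{sec:strategy}

\subsection{Reduction to small failure probability}

We may assume that \(\ell\ge10\). If \(\ell<10\), run the protocol \(181\) times
independently and return the coordinatewise medians. All medians are accurate
when more than half of the runs succeed. By Hoeffding's inequality, the new
failure probability is at most \(e^{-181/18}<e^{-10}\). This multiplies \(T\) by
a constant and raises \(\ell\) to \(10\), and the right side of \eqref{eq:main}
increases with \(\ell\).

From now on, fix a successful \(T\)-copy protocol with \(\ell\ge10\) and
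\(\eps\le1/12\).

\subsection{Planted families}

\begin{definition}[Planted family]\label{def:family}
A \emph{planted family over \(\Un(n)\)} assigns to each \(U\in\Un(n)\),
measurably, an observable \(A_U\in\Obs_d(F)\) and a distribution \(\mu_U\) on
states of rank at most \(r\). We require that
\[
\sigma_U:=\E_{\rho\sim\mu_U}\,\rho^{\otimes T}
\]
depends smoothly on \(U\), and that two conditions hold for every \(U\).
\begin{enumerate}[label=(\roman*)]
\item\label{it:signal} \emph{Signal.}
\(\Pr_{\rho\sim\mu_U}[\Tr(A_U\rho)\ge4\eps]\ge1/2\).
\item\label{it:decoy} \emph{Decoys.} For every \(\rho\) in the support of
\(\mu_U\), a Haar-random \(U'\) satisfies
\(\Pr_{U'}[\Tr(A_{U'}\rho)\ge2\eps]\le e^{-\ell}\).
\end{enumerate}
\end{definition}

The family may depend on \(T\). Its outcome probabilities and its total Fisher
information are
\[
p_z(U):=\Tr(E_z\sigma_U),
\qquad
\Phi(U):=\sum_z\frac{\|\nabla p_z(U)\|^2}{p_z(U)}.
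\]
Since \(p_z\ge0\), the gradient vanishes wherever \(p_z\) does, and we count
such terms as zero.

The protocol can tell \(A_U\) from the decoys, so its outcome must carry
information about \(U\). Section~\ref{sec:information} proves this in the
following form.

\begin{proposition}[Information needed]\label{prop:needed}
Every planted family over \(\Un(n)\) satisfies \(\E\,\Phi(U)\ge n\ell/36\).
\end{proposition}

\subsection{The hard instances}

It remains to construct planted families with little Fisher information. The
first one, built in Section~\ref{sec:tilted}, gives the geometric term.

\begin{proposition}[Tilted family]\label{prop:tilted}
Let \(n\le F\) be a positive even integer, and let \(R\le\min\{r,n\}\) be a
positive integer with \(nR\eps^2\ge24\ell\). There is a planted family over
\(\Un(n)\) such that, for all \(U\),
\[
\Phi(U)\le144\,\eps^2\left(RT+\frac{6T^2}{R}\right).
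\]
\end{proposition}

The next two statements, proved in Section~\ref{sec:precision}, give the
precision term.

\begin{proposition}[Rotated family]\label{prop:rotated}
Suppose that \(\ell\le d\min\{r,F\}/432\), and let \(n=\lfloor d/2\rfloor\).
There is a planted family over \(\Un(n)\) such that
\(\Phi(U)\le128\,\eps^2nT\) for all \(U\).
\end{proposition}

\begin{proposition}[Two states]\label{prop:two}
We have \(128\,\eps^2T\ge\log(1/\delta)-\log4\).
\end{proposition}

\subsection{Choice of the rank and proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(\ell=\log(1/\delta)\), then Proposition~\ref{prop:two} and \(\ell\ge10\)
give \(128\eps^2T\ge\ell/2\). Otherwise \(\ell=\log(2M)\). Then
\eqref{eq:moderate} lets us combine Propositions~\ref{prop:needed}
and~\ref{prop:rotated}, which give \(128\eps^2T\ge\ell/36\). In both cases
\begin{equation}\label{eq:precision}
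T\ge\frac{\ell}{4608\,\eps^2}.
\end{equation}

Now put
\[
K:=\frac{F\ell}{\eps^2},\qquad
R_*:=\min\{r,K^{1/3}\}\ge1,\qquad
G:=\sqrt{R_*K}.
\]
The geometric term equals \(G\), so it suffices to show \(T=\Omega(G)\). If
\(R_*F\eps^2\le96\ell\), then \(G\le\sqrt{96}\,\ell/\eps^2\), and
\eqref{eq:precision} is enough.

Suppose instead that \(R_*F\eps^2>96\ell\). Then \(R_*^3\le K<R_*F^2/96\), so
\(1\le R_*<F/9\). Choose
\[
n=2\lfloor F/2\rfloor\ge F/2,\qquad R=\lfloor R_*\rfloor\ge R_*/2 .
\]
These satisfy \(n\le F\), \(R\le\min\{r,n\}\), and \(nR\eps^2\ge24\ell\).
Propositions~\ref{prop:needed} and~\ref{prop:tilted} give
\[
R_*T+\frac{12T^2}{R_*}\ \ge\ RT+\frac{6T^2}{R}\ \ge\
\frac{n\ell}{5184\,\eps^2}\ \ge\ \frac{K}{10368}.
\]
Divide by \(K\). Since \(R_*^3\le K\) implies \(R_*/K\le1/G\), we obtain
\[
\frac TG+12\left(\frac TG\right)^2\ge\frac1{10368}.
\]
Hence \(T/G\) is at least a positive universal constant.
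\end{proof}

\section{Discussion}

The two branches of the geometric term come from one estimate,
Lemma~\ref{lem:occupation}. However the \(T\)-copy state is decomposed, the most
occupied direction of a component holds \(O(R+T/R)\) copies on average. The term
\(T/R\) produces the rate \(\sqrt{RF\ell}/\eps\). Raising the rank stops helping
at \(R\asymp\sqrt T\), where the two terms balance, and this produces the rate
\((F\ell)^{2/3}/\eps^{4/3}\).

We have not tried to optimize constants. We also do not address the conjecture
of~\cite{Sve} that the upper bound can be improved to match \eqref{eq:main} for
all \(\ell\).

\section{AI use disclosure}

The argument and the text were produced by Claude, an AI system. They have not
been refereed or formally verified.

\section{The information bound}\label{sec:information}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Draw \(U\) from Haar measure, draw \(\rho\sim\mu_U\), and let \(Z\) be the
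outcome of measuring \(\rho^{\otimes T}\). Thus \(\Pr[Z=z\mid U]=p_z(U)\). We
show that the mutual information satisfies
\begin{equation}\label{eq:sandwich}
\frac{\ell}{12}\le I(U;Z)\le\frac3n\,\E\,\Phi(U),
\end{equation}
which implies the proposition.

\emph{Upper bound.} Apply \eqref{eq:lsi} to \(f=\sqrt{p_z+t}\) and let
\(t\downarrow0\). This gives
\(\Ent(p_z)\le\frac3n\E[\|\nabla p_z\|^2/p_z]\). Sum over \(z\) and use
\(I(U;Z)=\sum_z\Ent(p_z)\).

\emph{Lower bound.} Consider the following randomized test on a pair \((u,z)\).
Pick \(J\in[M]\) uniformly, set \(U_J=u\), and draw the other \(U_i\)
independently from Haar measure. Run the estimator on \(z\) and the list
\(A_{U_1},\ldots,A_{U_M}\). Call an index \(i\) \emph{flagged} if
\(\widehat o_i\ge3\eps\). Accept if the set of flagged indices is exactly
\(\{J\}\).

Let \(a\) be the acceptance probability on \((U,Z)\). Let \(b\) be the
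acceptance probability on \((U',Z)\), where \(U'\) is a fresh Haar unitary. In
both experiments, given \(\rho\), \(J\), and \(U_1,\ldots,U_M\), the outcome
\(Z\) has the law obtained by measuring \(\rho^{\otimes T}\). The guarantee of
Definition~\ref{def:protocol} therefore holds conditionally on these variables.

In the first experiment, \(\Tr(A_U\rho)\ge4\eps\) with probability at least
\(1/2\), by~\ref{it:signal}. Given \(U\), \(\rho\), and \(J\), all the other
observables have value below \(2\eps\) with probability at least
\(1-Me^{-\ell}\ge1/2\), by~\ref{it:decoy}. If both events occur and the
estimates are accurate, the test accepts. Hence
\[
a\ge\frac12\cdot\frac12\cdot\frac23=\frac16 .
\]

In the second experiment, the index \(J\), the tuple \((U_1,\ldots,U_M)\), and
the pair \((\rho,Z)\) are mutually independent. In particular, \(J\) is
independent of the flagged set. An index can be flagged only if the protocol
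fails or some observable in the list has value at least \(2\eps\). Hence
\[
b\le\frac1M\Pr[\text{some index is flagged}]
\le\frac{\delta+Me^{-\ell}}{M}\le2e^{-\ell},
\]
where the last step uses \(\delta/M\le\min\{\delta,1/(2M)\}=e^{-\ell}\).

The mutual information is the relative entropy of the law of \((U,Z)\) with
respect to the law of \((U',Z)\). By data processing,
\[
I(U;Z)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}
\ge a\log\frac1b-\log2
\ge\frac{\ell-7\log2}{6}.
\]
This is at least \(\ell/12\), because \(\ell\ge10>14\log2\).
\end{proof}

\section{The tilted family}\label{sec:tilted}

This section proves Proposition~\ref{prop:tilted}. We work on a fixed subspace
\(\C^n\subseteq\C^d\) and replace each \(E_z\) by its compression to
\((\C^n)^{\otimes T}\).

\subsection{Construction}

Put \(\eta=4\eps\le1/3\), and define
\[
A_U=U\diag(I_{n/2},-I_{n/2})\,U^\dagger,\qquad B_U=I_n+\eta A_U .
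\]
Then \(A_U^2=I_n\), \(\Tr A_U=0\), and \(\|A_U\|_F^2=n\le F\), so
\(A_U\in\Obs_d(F)\).

Let \(\nu\) be the law of \(\tau=P/R\), where \(P\) is a Haar-random rank-\(R\)
projector on \(\C^n\). Define
\[
\bar\sigma=\E_{\tau\sim\nu}\,\tau^{\otimes T},
\qquad
\kappa=\E_{\tau\sim\nu}\bigl[(\Tr B_U\tau)^T\bigr].
\]
Since \(\nu\) is unitarily invariant, \(\kappa\) does not depend on \(U\). To
sample from \(\mu_U\), draw \(\tau\) with density \((\Tr B_U\tau)^T/\kappa\)
relative to \(\nu\), and output
\[
\rho=\frac{B_U^{1/2}\,\tau\,B_U^{1/2}}{\Tr B_U\tau}.
\]
Every such state has rank \(R\) and satisfies
\begin{equation}\label{eq:flat}
\|\rho\|_F^2\le\|\rho\|_{\op}\le\frac{1+\eta}{(1-\eta)R}\le\frac2R .
\end{equation}

The operator \(\bar\sigma\) commutes with \(V^{\otimes T}\) for every unitary
\(V\). Taking \(V=e^{itH}\) and differentiating shows that it commutes with
\(N(H)\) for every Hermitian \(H\), and hence with \((e^H)^{\otimes T}\). In
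particular, it commutes with \((B_U^{1/2})^{\otimes T}\). The density of
\(\tau\) cancels the denominator of \(\rho^{\otimes T}\), so
\begin{equation}\label{eq:closed}
\sigma_U
=\kappa^{-1}(B_U^{1/2})^{\otimes T}\,\bar\sigma\,(B_U^{1/2})^{\otimes T}
=\kappa^{-1}\,\bar\sigma^{1/2}\,B_U^{\otimes T}\,\bar\sigma^{1/2}.
\end{equation}
This is a smooth function of \(U\).

\subsection{Signal and decoys}

Write \(x=\Tr(A_U\tau)\). Since \(B_U^{1/2}A_UB_U^{1/2}=A_U+\eta I_n\),
\[
\Tr(A_U\rho)=\frac{x+\eta}{1+\eta x},
\]
which is at least \(\eta=4\eps\) whenever \(x\ge0\). The matrices \(A_U\) and
\(-A_U\) are unitarily equivalent, so \(x\) is symmetric about zero under
\(\nu\). The density \((1+\eta x)^T/\kappa\) increases with \(x\). Thus
\(x\ge0\) has probability at least \(1/2\) after reweighting, which
proves~\ref{it:signal}.

For a fixed \(\rho\) satisfying \eqref{eq:flat}, the function
\(U'\mapsto\Tr(A_{U'}\rho)\) has mean zero. Its Lipschitz constant is at most
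\(2\|\rho\|_F\le\sqrt{8/R}\). By \eqref{eq:conc},
\[
\Pr_{U'}[\Tr(A_{U'}\rho)\ge2\eps]\le e^{-nR\eps^2/24}\le e^{-\ell},
\]
which proves~\ref{it:decoy}.

\subsection{An occupation bound}

\begin{lemma}\label{lem:occupation}
Let \(\sigma\) be a mixture of states \(\rho^{\otimes T}\), where each \(\rho\)
has rank \(R\) and \(\|\rho\|_{\op}\le2/R\). For every decomposition
\(\sigma=\sum_zp_z\omega_z\) into states \(\omega_z\) with probabilities
\(p_z\),
\[
\sum_zp_z\|\Gamma(\omega_z)\|_{\op}\le R+\frac{6T}{R}.
\]
\end{lemma}

\begin{proof}
For \(S\subseteq[T]\), let \(\Pi_S\) project the copies in \(S\) onto their
symmetric subspace and act as the identity on the other copies, with
\(\Pi_\emptyset=I\). Put \(Y=\sum_{S\subseteq[T]}\Pi_S\).

Let \(v\) be a unit vector and \(Q=vv^\dagger\). Tensor powers of \(v\) are
symmetric, so
\[
2^{N(Q)}=(I+Q)^{\otimes T}
=\sum_{S\subseteq[T]}Q^{\otimes S}\otimes I^{\otimes([T]\setminus S)}
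\preceq Y .
\]
Given a state \(\omega\), take \(v\) to be a top eigenvector of
\(\Gamma(\omega)\). By \eqref{eq:gamma} and Jensen's inequality,
\[
2^{\|\Gamma(\omega)\|_{\op}}=2^{\Tr(\omega N(Q))}
\le\Tr\bigl(\omega\,2^{N(Q)}\bigr)\le\Tr(\omega Y).
\]
The operator \(Y\) does not depend on \(\omega\). Averaging over \(z\) and using
Jensen's inequality again gives
\begin{equation}\label{eq:jensen}
\sum_zp_z\|\Gamma(\omega_z)\|_{\op}\le\log_2\Tr(\sigma Y).
\end{equation}

Each \(\rho\) in the mixture is at most \(2/R\) times the projector onto its
support. The symmetric subspace of \((\C^R)^{\otimes k}\) has dimension
\(\binom{R+k-1}{k}\le2^{R+k}\). For \(|S|=k\), it follows that
\(\Tr(\rho^{\otimes T}\Pi_S)\le2^R(4/R)^k\). Summing over \(S\),
\[
\Tr(\sigma Y)\le2^R(1+4/R)^T\le2^Re^{4T/R}\le2^{R+6T/R}.
\]
Substituting this into \eqref{eq:jensen} proves the lemma.
\end{proof}

\subsection{The Fisher information}

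Fix \(U\) and drop it from the notation. Let \(X\) be skew-Hermitian with
\(\|X\|_F=1\). Then \(\partial_XB=\eta[X,A]\), and the Hermitian matrix
\(H=B^{-1/2}(\partial_XB)B^{-1/2}\) satisfies
\[
\|H\|_F\le\frac{2\eta}{1-\eta}\le3\eta=12\eps .
\]
The product rule gives
\(\partial_X(B^{\otimes T})=(B^{1/2})^{\otimes T}N(H)(B^{1/2})^{\otimes T}\).
Also \(\sigma^{1/2}=\kappa^{-1/2}\bar\sigma^{1/2}(B^{1/2})^{\otimes T}\), since
these factors commute. Neither \(\kappa\) nor \(\bar\sigma\) depends on \(U\),
so differentiating \eqref{eq:closed} yields
\[
\partial_X\sigma=\sigma^{1/2}N(H)\,\sigma^{1/2}.
\]

For each \(z\) with \(p_z>0\), define the state
\(\omega_z=\sigma^{1/2}E_z\sigma^{1/2}/p_z\). When \(p_z=0\), the positive
semidefinite operator \(\sigma^{1/2}E_z\sigma^{1/2}\) has trace zero and so
vanishes. Hence \(\sum_zp_z\omega_z=\sigma\). Moreover,
\[
\partial_Xp_z=\Tr(E_z\,\partial_X\sigma)=p_z\Tr(\omega_zN(H))
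=p_z\Tr(\Gamma(\omega_z)H).
\]
Apply Cauchy--Schwarz and maximize over \(X\) to get
\(\|\nabla p_z\|\le12\eps\,p_z\|\Gamma(\omega_z)\|_F\). By \eqref{eq:flat},
Lemma~\ref{lem:occupation} applies to \(\sigma\). Together with
\eqref{eq:gamma}, it gives
\[
\Phi(U)\le144\,\eps^2\,T\sum_zp_z\|\Gamma(\omega_z)\|_{\op}
\le144\,\eps^2\left(RT+\frac{6T^2}{R}\right).
\]
This completes the proof of Proposition~\ref{prop:tilted}.\qed

\section{The precision term}\label{sec:precision}

Choose \(\theta\in(0,\pi/4)\) with \(\sin2\theta=8\eps\). Then
\(\sin\theta\cos\theta=4\eps\) and \(\sin^2\theta\le32\eps^2\).

\subsection{The rotated family}

\begin{proof}[Proof of Proposition~\ref{prop:rotated}]
Put \(s=\min\{r,\lfloor F\rfloor,n\}\). We have \(n\ge d/3\) and
\(s\ge\min\{r,F\}/3\), so the hypothesis gives \(ns\ge48\ell\). Let \(W_U\) be
the \(n\times s\) matrix formed by the first \(s\) columns of \(U\). On
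\(\C^s\oplus\C^n\subseteq\C^d\), define
\[
V_U=\frac1{\sqrt s}\begin{pmatrix}\cos\theta\,I_s\\ \sin\theta\,W_U\end{pmatrix},
\qquad
\rho_U=V_UV_U^\dagger,
\qquad
A_U=\frac12\begin{pmatrix}0&W_U^\dagger\\ W_U&0\end{pmatrix}.
\]
Let \(\mu_U\) be the point mass at \(\rho_U\), which is a state of rank
\(s\le r\). The observable \(A_U\) is traceless, with \(\|A_U\|_{\op}=1/2\) and
\(\|A_U\|_F^2=s/2\le F\).

\emph{Signal and decoys.} Direct multiplication gives
\[
\Tr(A_{U'}\rho_U)=\frac{4\eps}{s}\re\Tr(W_{U'}^\dagger W_U).
\]
This equals \(4\eps\) at \(U'=U\), which proves~\ref{it:signal}. As a function
of \(U'\), it has mean zero and is \((4\eps/\sqrt s)\)-Lipschitz. By
\eqref{eq:conc}, it reaches \(2\eps\) with probability at most
\(e^{-ns/48}\le e^{-\ell}\), which proves~\ref{it:decoy}.

\emph{Fisher information.} Read the matrix \(V_U\) as a unit vector
\(\psi\in\C^d\otimes\C^s\). It purifies \(\rho_U\). With
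\(\Psi=\psi^{\otimes T}\), we have \(p_z=\langle\Psi,E_z\Psi\rangle\), where
\(E_z\) acts as the identity on the purifying factors. For skew-Hermitian
\(X\), put
\[
\xi=\partial_X\psi-\langle\psi,\partial_X\psi\rangle\psi,
\qquad
\Xi=\sum_{t=1}^T\psi^{\otimes(t-1)}\otimes\xi\otimes\psi^{\otimes(T-t)}.
\]
Because \(\|\psi\|=1\) for all \(U\), the number
\(\langle\psi,\partial_X\psi\rangle\) is purely imaginary. Thus
\(\partial_X\Psi\) differs from \(\Xi\) by an imaginary multiple of \(\Psi\),
and \(\partial_Xp_z=2\re\langle\Psi,E_z\Xi\rangle\). By Cauchy--Schwarz,
\((\partial_Xp_z)^2\le4p_z\langle\Xi,E_z\Xi\rangle\). The summands of \(\Xi\)
are orthogonal, since \(\xi\perp\psi\). Therefore
\[
\sum_z\frac{(\partial_Xp_z)^2}{p_z}\le4\|\Xi\|^2=4T\|\xi\|^2
\le4T\|\partial_X\psi\|^2=\frac{4T\sin^2\theta}{s}\,\|XW_U\|_F^2 .
\]
The standard orthonormal basis of the skew-Hermitian matrices satisfies
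\(\sum_aX_a^\dagger X_a=nI_n\), so \(\sum_a\|X_aW_U\|_F^2=ns\). Summing over
this basis gives \(\Phi(U)\le4nT\sin^2\theta\le128\,\eps^2nT\).
\end{proof}

\subsection{Two states}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The observable \(O=\frac12(e_1e_2^\dagger+e_2e_1^\dagger)\in\Obs_d(F)\) has
expectation \(\pm4\eps\) in the pure states
\(\psi_\pm=\cos\theta\,e_1\pm\sin\theta\,e_2\). Run the protocol on the list
\(O,\ldots,O\) and report the sign of \(\widehat o_1\). This is a two-outcome
POVM \(\{E_+,E_-\}\) that identifies each of \(\Psi_\pm=\psi_\pm^{\otimes T}\)
with error at most \(\delta\). By Cauchy--Schwarz,
\[
(1-64\eps^2)^{T/2}=|\langle\Psi_+,\Psi_-\rangle|
\le|\langle\Psi_+,E_+\Psi_-\rangle|+|\langle\Psi_+,E_-\Psi_-\rangle|
\le2\sqrt\delta .
\]
Since \(64\eps^2\le1/2\), we have \(1-64\eps^2\ge e^{-128\eps^2}\). Hence
\(e^{-128\eps^2T}\le4\delta\).
\end{proof}

\appendix

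\section{Lists of arbitrary length}\label{app:large}

Condition~\eqref{eq:moderate} was used only when \(\log(2M)>\log(1/\delta)\),
which cannot happen for \(M=1\). So \eqref{eq:main} holds for a single
observable in every dimension \(d\ge2\).

For general \(M\), let \(M'\le M\) be the largest positive integer satisfying
\eqref{eq:moderate}, or let \(M'=1\) if there is none. Padding lists by
repetition turns a protocol for \(M\) observables into one for \(M'\), so
\eqref{eq:main} holds with \(M'\) in place of \(M\). If \(M'<M\), then \(M'+1\)
violates \eqref{eq:moderate}, and
\[
\log(2M')\ge\tfrac12\log(2M'+2)>\frac{d\min\{r,F\}}{864}.
\]
After decreasing \(c\), the bound \eqref{eq:main} therefore holds for every
\(M\) with \(\ell\) replaced by
\[
\max\bigl\{\min\{\log(2M),\,d\min\{r,F\}\},\ \log(1/\delta)\bigr\}.
\]
This recovers the extension to long lists given in~\cite{Sve}.

\end{document}
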